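# The Uniform Convergence Constant for Classes of Large Pseudo Dimension Lies Between 1 and 9/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the constant in the rate at which empirical means converge uniformly to true means. Let $\Delta(d,m)$ be the largest expected one-sided uniform deviation on $m$ random examples, over all distributions and all countable classes of $[0,1]$-valued functions of pseudo dimension at most $d$. We show that
$$(1-o(1))\sqrt{d/m}\ \le\ \Delta(d,m)\ \le\ (9/4+o(1))\sqrt{d/m}$$
as $d\to\infty$, uniformly in $m\ge d$. The leading term $128\,d\,\epsilon^{-2}\ln(16e/\epsilon)$ in Haussler's sample size bound can therefore be lowered to about $5.1\,d/\epsilon^2$. For no fixed $\epsilon\in(0,1)$ can it be lowered below $(1-o(1))\,d/\epsilon^2$.

We also show that the constant 1 is not the true one. When $d$ and $m/d$ are large, a single threshold unit with $d$ weights exceeds it by a small fixed factor on a suitable input distribution. The examples come from directed percolation.

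## 1 Introduction

Haussler's decision theoretic extension of the PAC model [Hau92] reduces learning with a bounded loss to estimating the means of a class of functions uniformly. For functions into $[0,1]$ of pseudo dimension $d$, Corollary 2 of that paper gives accuracy $\epsilon$ with probability at least $1-\delta$ once
$$m\ \ge\ \frac{64}{\epsilon^2}\left(2d\ln\frac{16e}{\epsilon}+\ln\frac8\delta\right).\tag{1}$$
In closing, Haussler asks for lower bounds, and doubts that the constants can be made small enough for applied use. The order of magnitude has long been settled [Tal94, LLS01]. Two questions about the constants remain.

1. How many examples per dimension can a class really require?
2. Can a general upper bound come within a small factor of that number?

We address both.

### 1.1 The quantity to be bounded

Let $F$ be a class of functions from a set $Z$ into $[0,1]$, and let $z_1,\dots,z_m$ be drawn independently from a distribution $P$ on $Z$. Write $Pf$ for the mean of $f$, and $P_mf$ for its average on the sample. Put
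$$D_m(F,P)=\mathbf E\sup_{f\in F}\,(P_mf-Pf).$$
Then $\Delta(d,m)$ is the supremum of $D_m(F,P)$ over all $Z$, all $P$ and all countable $F$ of pseudo dimension at most $d$. In a learning problem, $F$ is the class of loss functions of the decision rules. Losses in $[0,M]$ are handled by rescaling.

### 1.2 Summary and discussion of the results

Our first example shows that, for large $d$, about $d/\epsilon^2$ examples are needed at every fixed accuracy $\epsilon$. The deviation it produces has a simple form: a true mean $p$ is estimated as $q$, where
$$\arcsin\sqrt q=\arcsin\sqrt p+\arcsin\sqrt{d/m}.$$
This also gives explicit lower bounds for Haussler's relative metric $d_\nu$, and for learning by minimizing empirical risk.

Since this example yields the constant 1 at every accuracy, one might expect it to be extremal. Our second example shows that it is not.

In the other direction, we prove for all $d\ge1$, $\epsilon$ and $\delta$ that (1) can be replaced by
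$$m\ \ge\ \frac1{\epsilon^2}\left(\frac94\sqrt d+\frac12+\sqrt{\frac12\ln\frac2\delta}\right)^2.\tag{2}$$
For $d=100$, $\epsilon=0.1$ and $\delta=0.05$, formula (1) asks for about 7.8 million examples, and (2) for fewer than 60,000. If $F$ and $P$ are fixed and $m\to\infty$, the constant $9/4$ improves to $1.77$.

The explicit upper bounds of optimal order that we know of combine Dudley's entropy integral with a packing bound. With the packing bound of [Hau95], the form of the integral in [BLM13, Corollary 13.2] gives a constant above 10 in place of our $1.77$. The usual lower bound example, a shattered set of $d$ points, gives $1/\sqrt{2\pi}\approx0.40$ for large samples. The recent refinements in [IVW26, Por26] improve other factors in the Vapnik-Chervonenkis inequalities, but retain the growth function. Kontorovich and Pinelis [KP19] find an exact constant, about $0.17$, for a different quantity: the minimax excess risk of classification on a shattered set.

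We do not determine the exact constant for $\Delta$. Our lower bounds concern uniform convergence and empirical risk minimization, not arbitrary learning methods.

### 1.3 Methods and earlier work

The classes in our examples are variants of known ones. The first generalizes the classes of sequences that avoid a fixed subsequence [Joh14]. The second comes from unions of rank one oriented matroids [LW81]. We put distributions on them that turn empirical risk minimization into directed percolation. We can then apply Seppäläinen's shape theorem [Sep98], and the correspondence between Brownian percolation and random matrices [Bar01, GTW01].

For the upper bound we reveal the maximizing function through random threshold queries, the device used in Lemma 4 of [Hau92]. Sauer's lemma bounds the information in the answers, as in [HKS94]. That information in turn bounds the bias caused by selecting the function, as in [RZ16]. Such bounds have been chained before [AAV18, ZTL23]. Here we apply the Cauchy-Schwarz inequality to the increments of two martingales, one for the function and one for the noise. No packing bound is needed.

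### 1.4 Organization

Section 2 gives the first example and section 3 the second. Section 4 proves the upper bounds. Section 5 lists what remains open. Two calculations are deferred to the appendix.

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$ and $h(u)=-u\ln u-(1-u)\ln(1-u)$. Norms are Euclidean. The pseudo dimension $\dim_P(F)$ is the Vapnik-Chervonenkis dimension of the sets $\{(z,t):f(z)>t\}$, $f\in F$. It does not change when every $f$ is replaced by $1-f$ [Hau92, Theorem 5]. For $\nu>0$ and $r,s\ge0$, let $d_\nu(r,s)=|r-s|/(\nu+r+s)$.

Classes are taken to be countable, to avoid questions of measurability. Those in our examples are finite. Throughout, $d\ge1$.

## 2 A lower bound at every accuracy

### 2.1 Switching classes

Let $Z=[n]\times\{0,1\}^{d+1}$, ordered lexicographically. A point $z$ consists of a time in $[n]$ and bits $b_0(z),\dots,b_d(z)$. For a set $W\subseteq Z$ of at most $d$ *switching points*, define
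$$f_W(z)=\begin{cases}1&\text{if }z\in W,\\ b_s(z)&\text{if }z\notin W\text{ and exactly }s\text{ points of }W\text{ precede }z.\end{cases}$$
Let $F_{n,d}$ be the class of these functions.

**Lemma 1.** $\dim_P(F_{n,d})\le d$.

*Proof.* Take $z_1<\dots<z_{d+1}$, and suppose that $f_W(z_i)=1-b_{i-1}(z_i)$ for all $i$. We show by induction that at least $i$ points of $W$ are $\le z_i$.

At least $i-1$ points of $W$ precede $z_i$. If the claim failed at $i$, then exactly $i-1$ would precede $z_i$, and $z_i\notin W$. This gives $f_W(z_i)=b_{i-1}(z_i)$, a contradiction.

Hence $|W|\ge d+1$, which is impossible. So no $d+1$ points are shattered. □

### 2.2 Empirical means and first passage percolation

Give each horizontal edge of the square lattice cost 0 with probability $p$ and cost 1 otherwise, independently. Vertical edges are free. Let $T(a,b)$ be the least cost of a path from $(0,0)$ to $(a,b)$ that moves only up and to the right.

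**Lemma 2 ([Sep98]).** If $x,y>0$ and $py\le(1-p)x$, then almost surely
$$\frac{T(\lfloor mx\rfloor,\lfloor my\rfloor)}m\ \longrightarrow\ \left(\sqrt{(1-p)x}-\sqrt{py}\right)^2 .$$

The cost $T(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$. So the same limit holds for any integer sequences with $a/m\to x$ and $b/m\to y$.

**Theorem 1.** Let $p,\gamma>0$ with $p+\gamma<1$, and put
$$q=\left(\sqrt{p(1-\gamma)}+\sqrt{\gamma(1-p)}\right)^2.$$
Let $d,m\to\infty$ with $d/m\to\gamma$. There are finite classes $F$ of $\{0,1\}$-valued functions with $\dim_P(F)\le d$, and distributions $P$, such that
$$\max_{f\in F}|Pf-p|\to0,\qquad\text{and}\qquad \Pr\Big(\max_{f\in F}P_mf\ge q-\eta\Big)\to1\quad\text{for every }\eta>0.$$

*Proof.* Take $F=F_{n,d}$ with $n=m^3$. Under $P$, let the time be uniform and let each bit be 1 with probability $p$, all independently. At any time that carries no switching point, the conditional mean of $f_W$ is $p$. Hence $|Pf_W-p|\le d/n$.

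With probability at least $1-1/m$, the $m$ sampled times are distinct. Condition on such times, and number the examples in increasing order. The bits $b_s(z_i)$ remain independent.

Choose $W$ to consist of $d$ of the examples. Read the sample in order, stepping up at each example in $W$ and to the right at each other example. This gives a bijection between such sets $W$ and paths from $(0,0)$ to $(m-d,d)$.

The step from $(j-1,s)$ to $(j,s)$ reads the example $z_{j+s}$, and there $f_W$ equals $b_s(z_{j+s})$. Give this edge the cost $1-b_s(z_{j+s})$. Distinct edges use distinct bits, so the costs are as in Lemma 2. The cost of a path is the number of examples on which $f_W=0$. Therefore
$$\max_f P_mf\ \ge\ 1-\frac{T(m-d,d)}m\ \longrightarrow\ 1-\left(\sqrt{(1-p)(1-\gamma)}-\sqrt{p\gamma}\right)^2=q$$
in probability. □

### 2.3 Consequences for sample size

**Corollary 1.** Let $d,m\to\infty$ with $d/m\to\gamma\in(0,1)$. Fix $\epsilon,\alpha\in(0,1)$ and $\nu>0$. For suitable finite classes and distributions, each of the following holds with probability tending to 1.

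1. If $\gamma>\epsilon^2$, then some function in a class of pseudo dimension at most $d$ has $P_mf-Pf>\epsilon$.
2. If $\gamma>\alpha^2\nu(2+\nu)/(1-\alpha^2)$, then some function in such a class has $d_\nu(P_mf,Pf)>\alpha$.
3. If $\gamma>\epsilon^2$, then in a learning problem whose loss class has pseudo dimension at most $d+1$, every rule of least empirical risk has true risk more than $\epsilon$ above the optimum.

*Proof.* For (1), take $p=(1-\sqrt\gamma)/2$. Then $p+\gamma<1$, and
$$q-p=\gamma(1-2p)+2\sqrt{p(1-p)\gamma(1-\gamma)}=\gamma^{3/2}+\sqrt\gamma\,(1-\gamma)=\sqrt\gamma .$$

For (2), define angles $0<\theta<\psi<\pi/2$ by $\sin^2\theta=\gamma$ and $\cos\psi=\cos\theta/(1+\nu)$. Take $p=\sin^2\frac{\psi-\theta}2$. Then $p+\gamma<1$ and $q=\sin^2\frac{\psi+\theta}2$. We have
$$q-p=\sin\psi\sin\theta,\qquad \nu+p+q=1+\nu-\cos\psi\cos\theta=(1+\nu)\sin^2\psi .$$
Hence
$$d_\nu(q,p)^2=\frac{\gamma}{\nu(2+\nu)+\gamma}>\alpha^2 .$$

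For (3), take the class $F$ from (1) and a constant $c$ with $1-q<c<1-p-\epsilon$. Let the instance space have one point and let the outcomes be the points of $Z$. Let there be one action with constant loss $c$, and one action with loss $1-f$ for each $f\in F$. Adding one function raises the pseudo dimension by at most one. With probability tending to 1, some $1-f$ has empirical risk below $c$. All of these actions have true risk $1-p+o(1)>c+\epsilon$. □

Part (2) gives the sample size lower bound
$$(1-o(1))\,\frac{(1-\alpha^2)\,d}{\alpha^2\nu(2+\nu)}$$
for Theorem 7 of [Hau92], whenever the coefficient of $d$ exceeds 1. It is of most interest for moderate $\nu$. As $\nu\to0$, a further factor of order $\ln(1/\nu)$ is known to be necessary [LLS01].

## 3 A larger lower bound for a single threshold unit

A threshold unit with weights $w\in\mathbb R^d$ outputs 1 on the input $x\in\mathbb R^d$ if $\langle w,x\rangle>0$, and 0 otherwise. These functions form a class of pseudo dimension $d$.

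**Theorem 2.** There are absolute constants $c,K>0$ with the following property. For every $d\ge K$ there are a finitely supported distribution $P$ on $\mathbb R^d$ and a finite class $F$ of threshold units with $d$ weights such that
$$D_m(F,P)\ge(1+c)\sqrt{d/m}\qquad\text{for all }m\ge Kd.$$

The gain comes from a choice of sign between consecutive switches, which costs no extra dimension.

### 3.1 Switching with signs

Let $Z_0=[n]\times\{-1,1\}^R$. For integers $0=t_0\le t_1\le\dots\le t_R=n$ and signs $\tau\in\{-1,1\}^R$, define
$$f(t,\sigma)=\frac{1+\tau_s\sigma_s}2\qquad\text{when }t_{s-1}<t\le t_s .$$
Let $F_0$ be the class of these functions. Each has mean $1/2$ under the uniform distribution on $Z_0$.

**Lemma 3.** The set $Z_0$ can be embedded in $\mathbb R^R$ so that every $f\in F_0$ is computed by a threshold unit.

*Proof.* Map $(t,\sigma)$ to the vector with coordinates $x_s=\sigma_s16^{st}$. Use the weights
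$$w_s=\tau_s\,16^{-\sum_{i=1}^{s-1}(t_i+1/2)}.$$
The ratio $|w_{s+1}x_{s+1}|/|w_sx_s|$ equals $16^{t-t_s-1/2}$. This is at least 4 if $t>t_s$, and at most $1/4$ otherwise.

So the largest term of $\langle w,x\rangle$ is the one with $t_{s-1}<t\le t_s$. The others together have at most $2(\frac14+\frac1{16}+\cdots)=\frac23$ of its magnitude. The sign of $\langle w,x\rangle$ is therefore $\tau_s\sigma_s$. □

### 3.2 The Brownian limit

Let $B=(B_1,\dots,B_R)$ be independent standard Brownian motions. With maxima taken over $0=t_0\le\dots\le t_R=1$, put
$$L(B)=\max\sum_{s=1}^R\big(B_s(t_s)-B_s(t_{s-1})\big),\qquad M_R=\mathbf E\max\sum_{s=1}^R\big|B_s(t_s)-B_s(t_{s-1})\big| .$$

Let $A$ be an $R\times R$ matrix from the Gaussian unitary ensemble, normalized so that $\mathbf E|A_{ij}|^2=1$ for all $i,j$. Write $\lambda(\cdot)$ for the largest eigenvalue. We need two known facts.

**Lemma 4.**

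1. ([Bar01]; see also [BH15].) The vectors $(L(B),B_1(1),\dots,B_R(1))$ and $(\lambda(A),A_{11},\dots,A_{RR})$ have the same distribution.
2. ([TW94].) As $R\to\infty$, $R^{1/6}(\lambda(A)-2\sqrt R)$ converges in distribution.

The cited form of part (1) describes the joint spectra of all leading principal submatrices of $A$ by Brownian functionals. The diagonal entries are the differences of their successive traces.

**Lemma 5.** As $R\to\infty$, $M_R\ge2\sqrt R+\sqrt{2/\pi}-o(1)$.

*Proof.* Write $B_s(t)=\beta_s(t)+tg_s$, where $g_s=B_s(1)$ and the Brownian bridges $\beta_s$ are independent of $g$. Let $\tau_s$ be the sign of $g_s$. Then
$$\tau_sB_s(t)=\tau_s\beta_s(t)+t|g_s|,$$
and the $\tau_s\beta_s$ are again independent bridges, independent of $g$.

The functional $L$ is convex. By Jensen's inequality we may therefore replace each $|g_s|$ by its mean $\sqrt{2/\pi}$. Adding the same drift $at$ to every coordinate adds exactly $a$ to $L$. Hence
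$$M_R\ \ge\ \mathbf E\,L(\tau_1B_1,\dots,\tau_RB_R)\ \ge\ \mathbf E\,L(\beta)+\sqrt{2/\pi}.$$

Let $A^0$ be $A$ with its diagonal set to zero. By Lemma 4(1), the functions
$$y\mapsto\mathbf E\,L\big((\beta_s(t)+ty_s)_{s,t}\big)\qquad\text{and}\qquad y\mapsto\mathbf E\,\lambda(A^0+\operatorname{diag}y)$$
agree for almost every $y\in\mathbb R^R$. Both are Lipschitz, so they agree at $y=0$. Thus $\mathbf EL(\beta)=\mathbf E\lambda(A^0)$. By Lemma 7 in the appendix, this is at least $2\sqrt R-o(1)$. □

*Proof of Theorem 2.* For $N$ independent uniform examples $z_i=(t^{(i)},\sigma^{(i)})$ from $Z_0$, let
$$G(N)=\mathbf E\max_{f\in F_0}\sum_{i=1}^N\big(f(z_i)-\tfrac12\big)\ \ge\ 0 .$$
By the central limit theorem, the sums $N^{-1/2}\sum_{i:\,t^{(i)}\le t}\sigma_s^{(i)}$ converge jointly in distribution to $B_s(t/n)$, for $s\in[R]$ and $t\in[n]$. Their second moments are bounded. Hence
$$\frac{G(N)}{\sqrt N}\ \longrightarrow\ \mu:=\frac12\,\mathbf E\max\sum_s\big|B_s(t_s/n)-B_s(t_{s-1}/n)\big|,$$
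where the maximum is over integers $t_s$.

As $n\to\infty$, we have $\mu\to M_R/2$ by dominated convergence. By Lemma 5 we can fix $R$, and then $n$, so that $\mu>\sqrt R$.

Given $d$, let $k=\lfloor d/R\rfloor$. Use Lemma 3 to embed $k$ copies of $Z_0$ in disjoint blocks of coordinates of $\mathbb R^d$. Let $P$ be uniform on their union. Let $F$ consist of all functions whose restriction to each copy lies in $F_0$. These are threshold units.

The maximum over $F$ splits over the copies. So $mD_m(F,P)=k\,\mathbf EG(N)$, where $N$ is binomial with parameters $m$ and $1/k$. Chebyshev's inequality gives $\mathbf EG(N)\ge(\mu-o(1))\sqrt{m/k}$ as $m/k\to\infty$. Thus
$$D_m(F,P)\ \ge\ \big(\mu/\sqrt R-o(1)\big)\sqrt{d/m}$$
as both $d$ and $m/d$ tend to infinity. Since $\mu/\sqrt R>1$, the result follows. □

## 4 Upper bounds with small constants

### 4.1 Revealing a function by random queries

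Call a random vector $\xi\in\mathbb R^n$ *subgaussian* if $\mathbf Ee^{\langle y,\xi\rangle}\le e^{\|y\|^2/2}$ for all $y\in\mathbb R^n$. Such a vector has mean zero. Independent signs and independent standard Gaussians are examples.

**Theorem 3.** If $F\subseteq[0,1]^n$ has pseudo dimension at most $d$ and $\xi$ is subgaussian, then
$$\mathbf E\sup_{f\in F}\langle\xi,f\rangle\ \le\ \sqrt{3.11\,dn}.$$

By passing to a countable dense subset and using monotone convergence, we may assume that $F$ is finite. Let $f^*$ be a maximizer, chosen as a function of $\xi$.

Draw queries $(I_k,T_k)$, $k\ge1$, uniformly from $[n]\times[0,1]$, independently of each other and of $\xi$. The answer to query $k$ is 1 if $f^*_{I_k}>T_k$, and 0 otherwise. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ queries and their answers. Define
$$\xi_k=\mathbf E(\xi\mid\mathcal F_k),\qquad u_k=\mathbf E(f^*\mid\mathcal F_k),\qquad a_k=\mathbf E\|\xi_k\|^2,\qquad v_k=\frac1n\,\mathbf E\|f^*-u_k\|^2 .$$
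Finally, define the concave function
$$S(x)=\begin{cases}x\ln2&\text{if }0\le x\le2d,\\ x\,h(d/x)&\text{if }x\ge2d.\end{cases}$$

**Lemma 6.** For every $k\ge0$,
$$a_k\le2S(k)\qquad\text{and}\qquad 4\ln2\sum_{i<k}v_i\le S(k).$$

*Proof.* Let $H_k$ be the conditional entropy, in nats, of the first $k$ answers given the queries. By Sauer's lemma [Hau92, Lemma 3], any $k$ queries have at most $\sum_{i\le d}\binom ki\le e^{S(k)}$ possible answer sequences. Hence $H_k\le S(k)$.

Fix the queries, and fix an answer sequence of probability $\rho>0$. Let $y$ be the conditional mean of $\xi$ given these answers. By Jensen's inequality,
$$e^{\|y\|^2/2}\ \ge\ \mathbf Ee^{\langle y,\xi\rangle}\ \ge\ \rho\,e^{\|y\|^2}.$$
Thus $\|y\|^2\le2\ln(1/\rho)$. Averaging gives $a_k\le2H_k$, which proves the first inequality.

Next let $\pi_k(i,t)=\Pr(f_i^*>t\mid\mathcal F_k)$. The chain rule for entropy gives
$$H_{k+1}-H_k=\mathbf E\,\frac1n\sum_i\int_0^1h(\pi_k(i,t))\,dt .$$
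Since $f^*_i$ is the integral over $t\in[0,1]$ of the indicator of $f^*_i>t$, convexity of the variance gives
$$\operatorname{Var}(f^*_i\mid\mathcal F_k)\le\int_0^1\pi_k(i,t)\big(1-\pi_k(i,t)\big)\,dt .$$
Also $h(u)\ge(4\ln2)\,u(1-u)$, because for $|x|\le1$
$$h\Big(\frac{1+x}2\Big)=\ln2-\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)}\ \ge\ (1-x^2)\ln2 .$$
Together these give $H_{k+1}-H_k\ge(4\ln2)\,v_k$. Summing proves the second inequality. □

*Proof of Theorem 3.* Both $(\xi_k)$ and $(u_k)$ are martingales, and $\xi_0=0$. Their increments satisfy
$$\mathbf E\|\xi_{k+1}-\xi_k\|^2=a_{k+1}-a_k,\qquad \mathbf E\|u_{k+1}-u_k\|^2=n(v_k-v_{k+1}).$$
In particular $v_k$ is nonincreasing. Since $S(k)=O(\ln k)$, Lemma 6 shows that $v_k\to0$. By orthogonality of martingale increments,
$$\mathbf E\langle\xi,f^*\rangle=\lim_{k\to\infty}\mathbf E\langle\xi_k,u_k\rangle=\sum_{k\ge0}\mathbf E\langle\xi_{k+1}-\xi_k,\ u_{k+1}-u_k\rangle .$$

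Put $\omega(x)=\sqrt{x+7d}$. The Cauchy-Schwarz inequality gives
$$\big(\mathbf E\langle\xi,f^*\rangle\big)^2\ \le\ n\left(\sum_{k\ge0}\frac{a_{k+1}-a_k}{\omega(k+1)}\right)\left(\sum_{k\ge0}\omega(k+1)(v_k-v_{k+1})\right).\tag{3}$$

Let $g_1$ be the piecewise linear interpolation of the values $a_k/2$, and let $g_2$ be that of the values $4\ln2\sum_{i<k}v_i$. Both are nondecreasing and vanish at 0. Both lie below $S$, by Lemma 6 and the concavity of $S$. Lemma 8 in the appendix therefore gives
$$\int_0^\infty\frac{g_r'(x)}{\omega(x)}\,dx\le J\sqrt d\qquad(r=1,2),\quad\text{where }J<1.626 .$$

Since $\omega$ is increasing, the first sum in (3) is at most $2J\sqrt d$.

For the second, sum by parts and use $v_0\le1/4$ and $\omega'=1/(2\omega)$. This bounds it by
$$\omega(0)v_0+\sum_{k\ge0}v_k\int_k^{k+1}\frac{dx}{2\omega(x)}\ \le\ \left(\frac{\sqrt7}4+\frac J{8\ln2}\right)\sqrt d .$$

The right side of (3) is thus at most
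$$J\left(\frac{\sqrt7}2+\frac J{4\ln2}\right)dn\ <\ 3.11\,dn.\qquad\square$$

### 4.2 Uniformly good estimates of means

**Theorem 4.** Let $F$ be a countable class of functions into $[0,1]$ with $\dim_P(F)\le d$, and let $P$ be any distribution.

1. For every $m\ge1$, $\ D_m(F,P)\le\big(\frac94\sqrt d+\frac12\big)/\sqrt m$.
2. If $\epsilon>0$, $0<\delta<1$ and $m$ satisfies (2), then $\Pr\big(\sup_{f}|P_mf-Pf|>\epsilon\big)\le\delta$.
3. $\lim_{m\to\infty}\sqrt m\,D_m(F,P)\le\sqrt{3.11\,d}<1.77\sqrt d$.

*Proof.* For (1) we may assume that $F$ is finite. Write $D=D_m(F,P)$, so that $0\le D\le1$. Draw $z_1,z_2,\dots$ independently from $P$. Let $f^*$ maximize $P_mf-Pf$ on $z_1,\dots,z_m$, with ties broken by a fixed order on $F$. By symmetry, $f^*(z_i)-Pf^*$ has mean $D$ for $i\le m$. For $i>m$ it has mean 0.

Independently, let $\eta_1,\dots,\eta_{4m}$ be independent bits of mean $1/4$, and let $N$ be their sum. Form a sequence $y_1,\dots,y_{4m}$ as follows. Put $z_1,\dots,z_N$ in the positions where $\eta_i=1$, and put fresh draws from $P$ in the other positions. Then the sequence $(y_i)$ is independent of $\eta$.

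The Kearns-Saul inequality [KS98, BK13], for a bit of mean $1/4$, states that
$$\mathbf Ee^{t(\eta_i-1/4)}\le e^{t^2/(8\ln3)}\qquad\text{for all real }t.$$
So the vector with coordinates $2\sqrt{\ln3}\,(\eta_i-\frac14)$ is subgaussian. Applying Theorem 3 conditionally on $(y_i)$ gives
$$\mathbf E\sum_{i=1}^{4m}\big(\eta_i-\tfrac14\big)f^*(y_i)\ \le\ \sqrt{\frac{3.11\,dm}{\ln3}} .$$

Since $f^*$ is independent of $\eta$, replacing $f^*(y_i)$ by $f^*(y_i)-Pf^*$ does not change the left side. After this replacement, only the examples $z_i$ with $i\le\min(N,m)$ contribute. The left side therefore equals $\frac34D\,\mathbf E\min(N,m)$.

Finally, $\mathbf EN=m$ and $\operatorname{Var}N=3m/4$. Hence
$$m-\mathbf E\min(N,m)=\tfrac12\mathbf E|N-m|\le\tfrac12\sqrt m ,$$
and so
$$mD\ \le\ \frac43\sqrt{\frac{3.11\,dm}{\ln3}}+\frac{\sqrt m}2\ \le\ \frac94\sqrt{dm}+\frac{\sqrt m}2 .$$

For (2), note that changing one example changes $\sup_f(P_mf-Pf)$ by at most $1/m$. By the bounded differences inequality [BLM13], this supremum exceeds its mean by more than $t$ with probability at most $e^{-2mt^2}$. Apply this and part (1) to both $F$ and $\{1-f:f\in F\}$.

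For (3) we use the central limit theorem for bounded classes of finite pseudo dimension [Pol84, Chapter VII]. It implies that $\sqrt m\sup_f(P_mf-Pf)$ converges in distribution to $\sup_fG_f$, where $G$ is a centered Gaussian process with covariance $P(fg)-Pf\,Pg$. The means converge too, since part (1) and bounded differences keep the second moments bounded.

Add to $G_f$ the product of $Pf$ and one independent standard Gaussian. This cannot lower the expected supremum, and it changes the covariance to $P(fg)$.

Now restrict to a finite subclass, and let $\xi_i$ be independent standard Gaussians. Given the examples, the process $n^{-1/2}\sum_{i\le n}\xi_if(z_i)$ has covariance $P_n(fg)$, which tends to $P(fg)$ almost surely. Its expected maximum is at most $\sqrt{3.11\,d}$ by Theorem 3. The same bound therefore holds in the limit. Monotone convergence extends it to all of $F$. □

**Corollary 2.** As $d\to\infty$, uniformly in $m\ge d$,
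$$(1-o(1))\sqrt{d/m}\ \le\ \Delta(d,m)\ \le\ (9/4+o(1))\sqrt{d/m}.$$

*Proof.* The upper bound is Theorem 4(1). For the lower bound it suffices to consider sequences with $d/m\to\gamma\in[0,1]$. Theorem 2 covers $\gamma=0$, and Corollary 1(1) covers $0<\gamma<1$. For $\gamma=1$, use classes of dimension at most $\lfloor\gamma'm\rfloor$ with $\gamma'<1$, and then let $\gamma'\to1$. □

## 5 Conclusion

For large $d$ and fixed accuracy and confidence, the sample size that guarantees uniform convergence lies between about $d/\epsilon^2$ and about $5.1\,d/\epsilon^2$. The constants in (1) can thus be reduced a great deal. In this range, no further argument based on the pseudo dimension alone can improve (2) by much more than a factor of five.

Two questions remain open. The first is the exact constant. Theorem 2 shows that it exceeds 1 for large samples, but the margin our proof gives is very small, because the signs in Lemma 5 are chosen crudely. Evaluating $\lim M_R/(2\sqrt R)$ would give the full strength of that example.

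The second is whether some other learning method has a smaller worst case constant than empirical risk minimization, for which Corollary 1(3) and Theorem 4 give bounds on both sides.

## 6 Appendix

### 6.1 Removing the diagonal of a Gaussian matrix

**Lemma 7.** In the notation of section 3.2, $\mathbf E\lambda(A^0)\ge2\sqrt R-o(1)$.

*Proof.* Write $\lambda=\lambda(A)$, and let $v$ be a corresponding unit eigenvector with a uniformly random phase. Then
$$\lambda(A^0)\ \ge\ v^*A^0v\ =\ \lambda-\sum_s|v_s|^2A_{ss}.$$

By unitary invariance, $v$ is uniform on the complex unit sphere and independent of the spectrum. In particular $\mathbf E\sum_s|v_s|^4=2/(R+1)$. The conditional mean of $A$, given $v$ and the spectrum, is
$$\lambda vv^*+\frac{\operatorname{tr}A-\lambda}{R-1}\,(I-vv^*).$$
Since $\mathbf E\operatorname{tr}A=0$, it follows that
$$\mathbf E\sum_s|v_s|^2A_{ss}=\frac{2\,\mathbf E\lambda}{R+1}-\frac{\mathbf E\lambda}{R-1}\cdot\frac{R-1}{R+1}=\frac{\mathbf E\lambda}{R+1}.$$
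Thus $\mathbf E\lambda(A^0)\ge\frac R{R+1}\,\mathbf E\lambda$.

By Lemma 4(2), $\lambda-2\sqrt R\to0$ in probability. The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda\le1$. Together these imply $\mathbf E\lambda=2\sqrt R+o(1)$, and the lemma follows. □

### 6.2 An integral

**Lemma 8.** Let $g$ be continuous, piecewise linear and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g\le S$. Then
$$\int_0^\infty\frac{g'(x)}{\sqrt{x+7d}}\,dx\le J\sqrt d,\qquad J=4\sqrt8\,\ln(3+\sqrt8)-4\sqrt7\,\ln(3+\sqrt7)=1.6250\ldots$$

*Proof.* Integration by parts turns the integral into $\frac12\int_0^\infty g(x)(x+7d)^{-3/2}dx$. It is therefore at most the same integral with $S$ in place of $g$. Rescaling $x$ by $d$ extracts the factor $\sqrt d$, so we may take $d=1$.

Then $S'(x)=\ln2$ for $x\le2$, and $S'(x)=\ln\frac x{x-1}$ for $x\ge2$. Integrate by parts and substitute $r=\sqrt{x+7}$:
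$$\begin{aligned}\int_0^\infty\frac{S'(x)}{\sqrt{x+7}}\,dx&=-2\sqrt7\ln2+\int_2^\infty\frac{2\sqrt{x+7}}{x(x-1)}\,dx\\&=-2\sqrt7\ln2+4\int_3^\infty\Big(\frac8{r^2-8}-\frac7{r^2-7}\Big)\,dr .\end{aligned}$$
For $0<a<3$ we have $\int_3^\infty\frac{a^2}{r^2-a^2}\,dr=\frac a2\ln\frac{3+a}{3-a}$. Taking $a=\sqrt8$ and $a=\sqrt7$ gives the value $J$. □
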